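# On the Value of Collisions in Combinatorial Bandits with Rested Markovian Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bandit problem of Gai, Krishnamachari and Liu, in which $M$ users share $N\ge M$ resources and each user-resource pair has a Markov chain that moves whenever the pair is allocated. Policies for this model are measured against the best matching, on the premise that sending two users to one resource can only lose reward. We show that the premise is false, because a collision moves several chains past their bad states in one slot. Even if colliding users earn nothing, the optimal throughput can exceed that of the best matching by a factor of up to $Mh/(M+h-1)$, where $h$ measures the memory of the chains. This factor is sharp for every integer $h$, so collision-free policies may obtain only a $1/M$ share of the optimum. We present a policy with polynomial storage and computation that learns to collide. Its regret against the larger of the best matching and a $1/(2+\delta)$ share of the optimum is uniformly logarithmic in time and polynomial in the instance parameters. Approximating the optimum within $0.99$ is NP-hard. If the scheduler may choose the winner of each collision, however, an efficient policy is asymptotically optimal as the gain from collisions grows.

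## I. Introduction

Multi-armed bandit models describe a scheduler that learns the quality of its options while using them. In networks, the options are often assignments of users to resources, and successive rewards are often correlated. Gai, Krishnamachari and Liu [1] combined these features. In their model each user-resource pair has a *rested* Markov chain, which makes a transition when the pair is allocated and is frozen otherwise. If several users are allocated the same resource, at most one is rewarded. The authors set such collisions aside as inferior to matchings, and design a policy, MLMR, that learns the best matching.

For i.i.d. rewards this restriction loses nothing. For Markovian rewards it can be costly. Suppose that two users value only one resource, on which each has the reward sequence $1,0,1,0,\dots$. Every matching earns $1/2$ per slot. The repeating schedule "user 1, user 2, both" earns $2/3$, since the collision disposes of two zeros at once. A small perturbation makes the chains aperiodic and preserves the gain. One may picture a switch with a packet queue for each input-output pair, where a collision drops the head packets of several queues.

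We therefore ask: *how much throughput is lost by avoiding collisions, and can an efficient learner recover it?*

We first determine the worst-case loss exactly (Theorem 1). We then give a policy, Group Learning for Markovian Rewards (GLMR), which raises the guaranteed share of the optimum from $1/M$, the limit for every collision-free policy, to nearly $1/2$. It works for arbitrary chains and collision rules, and it retains logarithmic regret against the best matching (Theorems 2 and 3). Finally, we show that when the gain is large, the approximability of the optimum depends on who wins a collision (Theorems 4 and 5).

Section II reviews prior work, and Section III defines the model. Section IV presents GLMR, and Section V contains the analysis. Section VI gives examples, and Section VII concludes.

## II. Prior Work

To our knowledge, the use of collisions to advance rested chains has not been studied. Three lines of work are related.

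### A. Static benchmarks

Anantharam *et al.* [2] and Tekin and Liu [3] obtain logarithmic regret for independent rested arms. Our model is that of [1], the closest earlier work. Kalathil *et al.* [4] and Bistritz and Leshem [5] study decentralized versions, again with the best matching as the target. For i.i.d. rewards, sharper bounds against that target appear in [6], [7]. Our results do not contradict these bounds. They show that with Markovian rewards the target itself can be far from optimal.

### B. Restless chains with dynamic benchmarks

Restless chains move even when they are not played [8], and optimal control is then PSPACE-hard [9]. Guha, Munagala and Shi [10] give a $(2+\epsilon)$-approximation for bursty two-state arms and extend it to a monotone class. A recent preprint [11] obtains one third of the optimum for restless matchings with monotone observation kernels. Grünewälder and Khaleghi [12] bound the additive advantage of switching among restless arms by a mixing coefficient.

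Our linear program adapts Whittle's relaxation in the form used in [10]. In our problem an unobserved transition occupies both a user and a resource, but a chain can be paused. Pausing lets us round the program without any monotonicity assumption. The rounding uses the threshold argument of prophet inequalities [13], [14]. The epochs of GLMR follow the deterministic exploration schedule of Liu, Liu and Zhao [15].

### C. Collisions in multi-player bandits

Deliberate collisions are a known means of communication between players. There are also models in which sharing an arm yields a larger immediate total reward. See [16] for both. Neither mechanism is present here, since control is centralized and a collision may pay nothing.

## III. Problem Formulation

There are $M\ge2$ users and $N\ge M$ resources. Each pair $e=(i,j)$ has an irreducible aperiodic Markov chain $X^e_1,X^e_2,\dots$ on a finite set $S_e$. It has transition matrix $P_e$, stationary law $\pi^e$, rewards $\theta^e_z\in[0,1]$ and mean $\mu_e=\sum_z\pi^e_z\theta^e_z$. The chains are independent, with arbitrary initial laws. We drop the index $e$ when it is clear.

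In each slot, a possibly randomized policy allocates a resource to every user. Each allocation of $e$ is a *step* of its chain, and step $t$ uses the state $X^e_t$. A user who is alone on a resource succeeds. Among several users on one resource, a *collision rule* lets at most one succeed. The rule may depend on the policy's choices, past observations and independent coins, but not on unobserved states. Two rules have names:

- Under the *destructive* rule, nobody succeeds.
- Under the *steered* rule, the policy names the winner.

A successful step earns the reward of its state and reveals that state. An unsuccessful step earns zero and does not reveal its state. When the rewards of each chain are distinct and positive, this is the observation model of [1]. As in [1], a chain moves on every allocation. This is essential: if losing a collision left the chain frozen, there would be no gain.

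Let $\mu^*>0$ be the largest total mean of a matching. By integrality of the bipartite matching polytope,

$$\sum_e\mu_ex_e\le\mu^*\quad\text{whenever } x\ge0 \text{ has all row and column sums at most }1.\tag{1}$$

Let $Y(n)$ be the total reward in $n$ slots. The *throughput* of a policy is $\limsup_n \mathbb E Y(n)/n$. Let $V$ be the supremum of the throughput over policies that know all parameters. For $\delta\in(0,1]$ we study the regret

$$R_\delta(n)=n\max\Big\{\mu^*,\frac{V}{2+\delta}\Big\}-\mathbb E Y(n).$$

It is at least the regret $n\mu^*-\mathbb EY(n)$ considered in [1].

The gain from collisions is governed by the *memory*

$$h=1+\max_{e:\,\mu_e>0}\ \sup_{z\in S_e,\ k\ge1}\ \sum_{t=1}^{k-1}\Big(1-\frac{(P_e^t\theta^e)(z)}{\mu_e}\Big).$$

Thus $h-1$ is the largest predictable shortfall of reward, in units of the mean. It is finite, and $h=1$ for i.i.d. rewards. For two-state chains with eigenvalue gap $\epsilon\le1$, we have $P^t\theta\ge(1-(1-\epsilon)^t)\mu$, so $h\le1/\epsilon$.

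## IV. Group Learning for Markovian Rewards

With known parameters, the problem is a partially observed control problem whose state space is exponential in $MN$. We avoid it by planning for each chain separately and then grouping users so that they discard their bad states together.

**Flows.** Fix an integer $K\ge2$. A *flow* for a chain is an array $w(z,k)\ge0$, for $z\in S$ and $1\le k\le K$, such that

$$\sum_k w(z',k)=\sum_{z,k}w(z,k)P^k(z,z')\qquad\text{for all }z'.\tag{2}$$

Here $w(z,k)$ represents the rate of observing $z$ and next observing the chain $k$ steps later. The rates of observations, steps and reward are

$$s(w)=\sum_{z,k} w(z,k),\qquad y(w)=\sum_{z,k}k\,w(z,k),\qquad g(w)=\sum_{z,k}\theta_zw(z,k).$$

We solve the following linear program over flows $w_e$:

$$\Lambda=\max\Big\{\sum_eg(w_e):\ \sum_jy(w_{ij})\le1\ \ \forall i,\quad \sum_is(w_{ij})\le1+\frac MK\ \ \forall j\Big\}.\tag{3}$$

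**Plans.** A *plan* gives a law $\kappa(\cdot\mid z)$ on $\{1,\dots,K\}$ for each state $z$. A user following it first *reads*, that is, takes a successful step and observes a state $z$. It then draws a gap $k\sim\kappa(\cdot\mid z)$, *skips* $k-1$ steps, and reads again. Anything observed while skipping is ignored.

The states read form a chain with matrix $Q(z,\cdot)=\sum_k\kappa(k\mid z)P^k(z,\cdot)$. We require $Q$ to be irreducible, with stationary law $\nu$, and write $\langle f\rangle=\sum_{z,k}\nu(z)\kappa(k\mid z)f(z,k)$. The reads per step and the reward per step are

$$c=1/\langle k\rangle,\qquad r=\langle\theta\rangle/\langle k\rangle .$$

Take an optimal solution of (3) and put $y_e=y(w_e)$. For $y_e>0$, define

$$\tilde w_e(z,k)=\frac{w_e(z,k)}{y_e}+\frac{\pi^e_z}{K}\mathbf 1\{k\le2\},\qquad \kappa_e(k\mid z)\propto\tilde w_e(z,k).$$

The added term is itself a flow, and it makes $Q$ irreducible. By (2), $\nu(z)\kappa_e(k\mid z)=\tilde w_e(z,k)/s(\tilde w_e)$. Hence $c_e=s(\tilde w_e)/y(\tilde w_e)$ and $r_e=g(\tilde w_e)/y(\tilde w_e)$, where $y(\tilde w_e)=1+3/K$. With $C=1+3M/K$, this gives

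$$\sum_ey_er_e\ge\frac{\Lambda}{1+3/K},\qquad \sum_iy_{ij}c_{ij}\le C,\tag{4}$$

$$1-c_e\ge\frac1{K+3},\qquad \nu(z)Q(z,z')\ge\frac{\pi_zP(z,z')}{K+2}.\tag{5}$$

**Groups.** Give resource $j$ the price $\lambda_j=\sum_iy_{ij}r_{ij}/(1+C)$. Independently, each user $i$ draws at most one resource, choosing $j$ with probability $y_{ij}$. It joins the group $G_j$ if it draws $j$ and $r_{ij}\ge\lambda_jc_{ij}$.

In each slot, if some member of $G_j$ is due to read, the lowest-numbered such member takes $j$ alone. Otherwise all members take $j$ together and skip one step. All remaining users are parked on a resource whose group is empty. Such a resource exists whenever it is needed, because fewer than $M$ groups are then nonempty.

Lemma 4 shows that a group $G$ earns at least at the rate

$$F(G)=\frac{1}{1+A}\sum_{i\in G}\frac{r_i}{1-c_i},\qquad\text{where } A=\sum_{i\in G}\frac{c_i}{1-c_i}.\tag{6}$$

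GLMR applies this construction to estimated chains. Hats denote quantities computed from the estimates.

> **Algorithm 1: Group Learning for Markovian Rewards (GLMR)**
>
> The inputs are $\delta\in(0,1]$ and a positive integer $L$. Set $K=\lceil20M/\delta\rceil$. For epochs $m=1,2,\dots$:
>
> 1. For $d=0,\dots,N-1$, play the matching $i\mapsto i+d \pmod N$ for $L$ consecutive slots. Record the transitions seen within each block.
> 2. Form the empirical matrices $\hat P_e$ from all transitions recorded so far. If some $\hat P_e$ is not an irreducible stochastic matrix on the states seen, play any matching for $2^m$ slots and end the epoch.
> 3. Using the $\hat P_e$, solve (3), form the plans, draw the groups, and compute $\hat F=\sum_j\hat F(G_j)$. Also find a best matching and its value $\hat\mu^*$.
> 4. For $2^m$ slots, run the groups if $\hat F>(1+\delta/10)\hat\mu^*$. Otherwise play that matching.

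Storage and computation per slot are polynomial in $M$, $N$, $1/\delta$, the numbers of states and $\log n$. The policy does not need to know the collision rule.

## V. Analysis of Regret

Table I collects the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\mu^*,\ V,\ \Lambda$ | values of the best matching, the best policy, and program (3) |
| $h$ | memory of the chains |
| $q$ | smallest positive value of $\pi^e_zP_e(z,z')$ over all $e,z,z'$ |
| $\Delta$ | minimum of $1$ and all positive gaps between $\mu^*$ and the mean of a matching |
| $c_e,\ r_e$ | reads and reward per step of a plan |
| $\xi$-close | each of two nonnegative quantities is at most $\exp(\xi)$ times the other (entrywise for arrays) |

Each chain has at most $1/q$ states, since $\pi_z\ge q$ for all $z$. We need five lemmas. The first two limit what any policy can earn.

**Lemma 1.** *Every flow satisfies $g(w)\le\mu\min\{y(w),\,h\,s(w)\}$.*

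*Proof.* By (2), the measure $\sum_{z,k}w(z,k)\sum_{t=0}^{k-1}P^t(z,\cdot)$ is invariant for $P$. Its mass is $y(w)$, so it equals $y(w)\pi$. Integrating $\theta$ and separating the terms with $t=0$ gives

$$g(w)=\sum_{z,k}w(z,k)\Big(k\mu-\sum_{t=1}^{k-1}(P^t\theta)(z)\Big).$$

The bracket is at most $k\mu$ and at most $h\mu$. ∎

**Lemma 2.** *Fix a collision rule and a policy. Take a sequence of horizons along which, for every $e$, the expected steps, successes and reward per slot converge to $\bar y_e$, $\bar s_e$ and $\bar g_e$. For every $K$ there are flows with*

$$y(w_e)\le\bar y_e,\qquad s(w_e)\le\bar s_e+\bar y_e/K,\qquad g(w_e)\ge\bar g_e .$$

*In particular, $V\le\Lambda$ under every rule.*

*Proof.* Fix $e$. Mark its first step, every successful step, and every step that comes $K$ steps after the preceding mark. Let $Z_l$ be the state at mark $l$, and let $k_l\le K$ be the number of steps to mark $l+1$.

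Let $\mathcal H_l$ be generated by $Z_1,\dots,Z_l$, the entire chains of the other pairs, and all coins of the policy and the rule. Unmarked states of $e$ influence neither the policy nor the rule. Hence the event that mark $l+1$ occurs by slot $n$ is $\mathcal H_l$-measurable, and so is $k_l$ on that event. On that event, the strong Markov property shows that $Z_{l+1}$ has conditional law $P^{k_l}(Z_l,\cdot)$.

Let $J$ be the number of marks by slot $n$, and put

$$W(z,k)=\mathbb E\,\#\{l<J:(Z_l,k_l)=(z,k)\}.$$

For $W$, the left side of (2) is the expected number of visits to $z'$ among marks $1,\dots,J-1$. The right side is the same for marks $2,\dots,J$. They differ by at most one.

Also, $y(W)$ is at most the expected number of steps. The value $s(W)$ is at most the expected number of successes plus $1/K$ times the expected number of steps. Finally, $g(W)$ is at least the expected reward minus one. A subsequential limit of $W/n$ is therefore the required flow.

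These flows are feasible for (3), because $\sum_j\bar y_{ij}\le1$ and $\sum_i\bar s_{ij}\le1$. ∎

The next two lemmas show that the groups recover nearly half of $\Lambda$.

**Lemma 3.** *The random groups satisfy*

$$\mathbb E\sum_jF(G_j)\ge\frac{\Lambda}{(1+3/K)(2+3M/K)} .$$

*For $K=\lceil20M/\delta\rceil$, this is at least $\Lambda/(2+\delta/2)$.*

*Proof.* Fix $j$ and drop it from the notation. For $i\in G$, put $x_i=1/((1-c_i)(1+A))$. Then $F=\sum_{i\in G}r_ix_i$ and $\sum_{i\in G}c_ix_i=A/(1+A)$, so

$$F=\lambda\frac{A}{1+A}+\sum_{i\in G}(r_i-\lambda c_i)x_i .$$

Let $A_{-i}\le A$ be the sum defining $A$ with user $i$ omitted. It is independent of the event $i\in G$, and on that event

$$x_i=\frac1{1+(1-c_i)A_{-i}}\ge\frac1{1+A_{-i}} .$$

With $p=\mathbb E[1/(1+A)]$, the definition of $\lambda$ and (4) give

$$\mathbb EF\ge\lambda(1-p)+p\sum_iy_i(r_i-\lambda c_i)^+\ge\lambda(1-p)+p\big((1+C)\lambda-C\lambda\big)=\lambda .$$

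Sum over $j$ and use (4) again. ∎

**Lemma 4.** *Suppose that every member of $G$ has a plan with $1-c\ge\omega>0$, and that all mean hitting times of its chain $Q$ are at most $D$, where $D\ge1$. From any initial states, the expected reward of the group in $T$ slots is at least $TF(G)-12|G|KD/\omega$.*

*Proof.* The first part is a quantitative form of the stopping argument in [2]. Fix a member, and let $(Z_l,k_l)$ be its successive read states and gaps. Let $\sigma$, $\tau$ and $\gamma$ be its number of reads, number of steps and reward from reads in the $T$ slots. Given the other members' chains and coins, $\sigma$ is a bounded stopping time for $(Z_l,k_l)$.

Let $f(z,k)$ be either $1-ck$ or $\theta_z-rk$. Then $\langle f\rangle=0$ and $|f|\le K$. Put $\bar f(z)=\sum_k\kappa(k\mid z)f(z,k)$. Let $u(z)$ be the expected sum of $\bar f$ along the $Q$-chain from $z$ before it first visits a fixed state. Then $u-Qu=\bar f$ and $|u|\le KD$. It follows that

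$$\sum_{a\le l}f(Z_a,k_a)+(P^{k_l}u)(Z_l),\qquad l\ge1,$$

is a martingale. Optional stopping gives $|\mathbb E\sum_{l\le\sigma}f(Z_l,k_l)|\le K+2KD$. Since $0\le\sum_{l\le\sigma}k_l-\tau<K$, we obtain, with $b=4KD$,

$$|\mathbb E\sigma-c\,\mathbb E\tau|\le b,\qquad|\mathbb E\gamma-r\,\mathbb E\tau|\le b.\tag{7}$$

Let $\beta$ be the expected number of slots in which the group skips. Every member has $\mathbb E\tau-\mathbb E\sigma=\beta$, so (7) yields

$$\mathbb E\sigma\le\frac{c\beta}{1-c}+\frac b\omega,\qquad \mathbb E\gamma\ge\frac{r\beta}{1-c}-\frac{2b}\omega .$$

Each slot is either a joint skip or a single read. Hence $T\le(1+A)\beta+|G|b/\omega$. The total expected reward is at least $F(1+A)\beta-2|G|b/\omega$. Since $r\le c$, we have $F\le1$, and this reward is at least $FT-3|G|b/\omega$. ∎

We bound hitting times as follows. Suppose that $\nu(z)Q(z,z')\ge a$ whenever $P(z,z')>0$. Kac's formula for the chain of consecutive pairs bounds the mean time from $z'$ to $z$ by $1/a$. These reversed edges form a strongly connected graph, so we may take

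$$D=|S|/a\le1/(aq).\tag{8}$$

In particular, the mean hitting times of $P$ itself are at most $1/q^2$.

**Lemma 5** (O'Cinneide [17]; also a consequence of the Markov chain tree formula). *If two irreducible stochastic matrices on $d$ states are $x$-close, then their stationary laws are $2dx$-close.*

We can now determine the cost of avoiding collisions.

**Theorem 1.** *A policy that never collides has throughput at most $\mu^*$. Under every collision rule, $\mu^*\le V\le\min\{M,h\}\,\mu^*$. Under the destructive rule,*

$$V\le\frac{Mh}{M+h-1}\,\mu^* .$$

*For all $N\ge M\ge2$ and every integer $\ell\ge1$, the supremum of $V/\mu^*$ over instances with $h\le\ell$ equals $M\ell/(M+\ell-1)$ under the destructive rule and $\min\{M,\ell\}$ under the steered rule.*

*Proof.* A best matching attains $\mu^*$. For the upper bounds, Lemmas 1 and 2 with $K\to\infty$ give $\bar g_e\le\mu_ex_e$, where $x_e=\min\{\bar y_e,h\bar s_e\}$. The row sums of $x$ are at most 1. The column sums are at most 1 for a collision-free policy, and at most $\min\{M,h\}$ in general.

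Under the destructive rule, put $\sigma=\sum_i\bar s_{ij}$. A slot with a success on $j$ has one user there, and any other slot has at most $M$. The sum of column $j$ is therefore at most

$$\min\{h\sigma,\ \sigma+M(1-\sigma)\}\le\frac{Mh}{M+h-1}.$$

In each case, divide $x$ by the column bound and apply (1).

For sharpness, define an *$(\ell,v)$-cycle* with noise $\eta\in(0,1)$. Its states are $0,\dots,\ell-1$. It moves from $z$ to $z+1\bmod\ell$ with probability $1-\eta$, and otherwise to a uniform state. State 0 pays $v$ and the others pay nothing, so $\mu=v/\ell$. We have

$$1-(P^t\theta)(z)/\mu=(1-\eta)^t\big(1-\ell\,\mathbf 1\{z+t\equiv0\}\big).$$

The partial sums of the last bracket are at most $\ell-1$. Summation by parts then gives $h\le\ell$.

After reading $z$, let a user skip $\ell-1-z$ steps. Its next read finds state 0 with probability at least $1-\ell\eta$. Suppose that $m$ users with such cycles share a resource. They can do all their skipping in $\ell-1$ common slots and then read in $m$ separate slots, parking elsewhere when idle. Repeating this schedule gives throughput at least

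$$(1-\ell\eta)\frac{mv}{\ell-1+m}.\tag{9}$$

Give all $M$ users an $(\ell,1)$-cycle on resource 1 and zero reward elsewhere. Then $\mu^*=1/\ell$, and (9) attains the destructive bound as $\eta\to0$.

Under the steered rule, use $\min\{M,\ell\}$ of these users. User $i$ reads in the slots congruent to $i$ modulo $\ell$ and does its skipping in between. The throughput is at least $(1-\ell\eta)\min\{M,\ell\}/\ell$. ∎

By rotation and linearity, $h\le\ell$ holds for every nonnegative reward function on the cycle. The rewards can therefore be perturbed to be distinct and positive. So the sharpness statement also holds for deterministic policies that observe only rewards, as in [1].

Our main result on learning follows.

**Theorem 2.** *There is a fixed polynomial $\Pi$ in $M$, $N$, $1/\delta$, $1/q$ and $1/\Delta$ such that, if $L\ge\Pi$, then under every collision rule and for all $n$, GLMR satisfies*

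$$R_\delta(n)\le(MNL+\Pi)\log_2(n+1).$$

*The bound remains true with $V$ replaced by $\Lambda$ in the definition of $R_\delta$.*

*Proof.* By Lemma 2 it suffices to prove the last assertion. Put $\xi=\min\{\delta/75,\Delta/(4M)\}$ and $\zeta=q\xi/(2K)$. Call an epoch *accurate* if every $\hat P_e$ is defined on all of $S_e$ and is $\zeta$-close to $P_e$.

*Step 1: most epochs are accurate.* Fix a pair and a state $z$, and put $t_0=\lceil2/q^2\rceil+2$. By (8) and Markov's inequality, any $t_0$ consecutive slots of an exploration block for this pair record a transition out of $z$ with conditional probability at least $1/2$. The first $m$ epochs contain $J=m\lfloor L/t_0\rfloor$ disjoint such stretches. By Azuma's inequality, at least $J/4$ transitions out of $z$ are recorded, except with probability $\exp(-J/8)$.

Whether a transition is recorded is determined before its outcome is seen. The recorded successors of $z$ are thus i.i.d. with law $P(z,\cdot)$. Zero entries are estimated exactly, and positive entries are at least $q$. By Chernoff's bound, the estimate of an entry from the first $u$ successors fails to be $\zeta$-close with probability at most $2\exp(-uq\zeta^2/12)$.

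Sum this over $u\ge J/4$ and over the at most $MN/q^2$ entries. Epoch $m$ is then inaccurate with probability at most $\Pi_1\exp(-J/\Pi_1)$, for a fixed polynomial $\Pi_1$. For a suitable $\Pi$ and all $L\ge\Pi$, this is at most $2^{-m}$.

*Step 2: consequences of accuracy.* In an accurate epoch, $\hat Q$ and $Q$ are $K\zeta$-close for every $\kappa$. They have the same recurrent classes, and by Lemma 5 their stationary laws on each class are $\xi$-close. This has four consequences.

(a) The means $\hat\mu_e$ and $\mu_e$ are $\xi$-close.

(b) We have $r/(1-c)=\langle\theta\rangle/\langle k-1\rangle$ and $c/(1-c)=1/\langle k-1\rangle$. By (6), $\hat F$ is $3\xi$-close to the value $F=\sum_jF(G_j)$ of the same groups and plans on the true chains.

(c) We have $\hat\Lambda\ge\exp(-2\xi)\Lambda$. To see this, write each optimal flow for $P$ as a $Q$-invariant measure times a kernel $\kappa$. On each recurrent class, keep the mass and replace the stationary law by that of $\hat Q$. The result is a $\xi$-close flow for $\hat P$. After multiplication by $\exp(-\xi)$, these flows are feasible for the estimated program.

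(d) By (5) for the estimated chains, the plans satisfy $1-c\ge1/(2K)$ on the true chains, and $\nu(z)Q(z,z')\ge q/(2K)$ whenever $P(z,z')>0$. By (8) and Lemma 4, the groups earn at least $TF-48MK^3/q^2$ in expectation in their first $T$ slots. A matching obeys the same bound with its mean in place of $F$, by (7) with all gaps equal to one.

*Step 3: the rate of an accurate epoch.* Let $\rho$ be $F$ if the groups are run, and the true mean of the chosen matching otherwise. In the first case,

$$\rho\ge\exp(-3\xi)\hat F\ge(1+\delta/10)\exp(-4\xi)\mu^*\ge\mu^* .$$

In the second case, (a) gives $\rho\ge\exp(-2\xi)\mu^*\ge\mu^*-2\xi M>\mu^*-\Delta$. The matching is therefore optimal, and $\rho=\mu^*\ge\exp(-\xi)\hat F/(1+\delta/10)$.

In both cases $\rho\ge\mu^*$ and $\rho\ge\exp(-3\xi-\delta/10)\hat F$. Average over the draw of the groups. Lemma 3 for the estimated chains and (c) give

$$\mathbb E\rho\ge\frac{\exp(-5\xi-\delta/10)\,\Lambda}{2+\delta/2}\ge\frac{\exp(-\delta/6)\,\Lambda}{2+\delta/2}\ge\frac\Lambda{2+\delta}.$$

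*Step 4: summation.* The benchmark is at most $M$ per slot. In epoch $m$, whether or not the horizon cuts it short, exploration costs at most $MNL$. Accurate exploitation costs at most $48MK^3/q^2$. Inaccurate exploitation costs at most $M2^m\cdot2^{-m}$ in expectation. At most $\log_2(n+1)$ epochs begin by slot $n$. Enlarging $\Pi$ if necessary completes the proof. ∎

In the sense of [1], the regret of GLMR is thus always at most logarithmic. It is negative and linear in $n$ whenever $V>(2+\delta)\mu^*$.

Letting $\delta\to0$ also shows that the optimal throughputs under any two collision rules differ by a factor of at most 2. The cycle instance with $\ell=M$ has a ratio approaching $2-1/M$. So the constant 2 in the comparison with $\Lambda$ cannot be improved by any policy.

Choosing $L$ requires lower bounds on $q$ and $\Delta$. As in [1], a slowly growing sequence removes this requirement.

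**Theorem 3.** *Let $L(m)$ be any non-decreasing sequence of positive integers tending to infinity, and use $L(m)$ in epoch $m$. There is a constant $B$, depending on the instance, $\delta$ and the sequence, such that for all $n$,*

$$R_\delta(n)\le(MNL(n)+\Pi)\log_2(n+1)+B .$$

*Proof.* In Step 1 the number of stretches becomes $J=\sum_{a\le m}\lfloor L(a)/t_0\rfloor$, so $J/m\to\infty$. The bound $2^{-m}$ therefore holds for all but finitely many epochs, and those epochs cost a constant. The other steps are unchanged, since $L(m)\le L(n)$ for every epoch begun by slot $n$. ∎

We finally ask how closely $V$ can be approximated when the parameters are known and the gain is large. The two named rules behave differently.

**Theorem 4.** *Under the destructive rule, it is NP-hard to compute $\hat V$ with $0.99V\le\hat V\le V$. For every fixed integer $H\ge1$, this holds even on instances with $V\ge H\mu^*$.*

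*Proof.* Approximating the size $\chi$ of a maximum cut of a multigraph within any factor above $16/17$ is NP-hard [18]. Take a graph with $E\ge1$ edges and degrees $d_j$. Put $\ell=4000HE$, and give all cycles below the noise $\eta=1/(2000\ell)$. Each vertex is a resource, and there are two kinds of users:

- Each edge has $2H$ *edge users*, each with an $(\ell,\ell/(2H))$-cycle on each endpoint.
- Each vertex $j$ has $\ell$ *vertex users*, each with a $(2H,d_j/2)$-cycle on $j$.

All other pairs pay zero. Add zero-reward resources until $N=M$. The instance has polynomial size, and a common rescaling puts the rewards in $[0,1]$. Consider the following objective over vertex sets $U$, which is of facility-location type (cf. [19]):

$$\Phi=\max_U\Big(\#\{\text{edges meeting }U\}+\sum_{j\notin U}\frac{d_j}2\Big)=E+\frac\chi2 .$$

We claim that $0.999\,\Phi\le V\le\Phi$.

For the upper bound, Lemmas 1 and 2 show that edge users earn, in the long run, at most $1/(2H)$ per step taken on an endpoint. In a given slot, let $U$ be the set of vertices on which such steps occur. The number of these steps is at most $2H$ times the number of edges meeting $U$. The vertex users of $j$ together earn at most $d_j/2$, and nothing if $j\in U$. Hence $V\le\Phi$.

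For the lower bound, fix a maximizing $U$. Send the users of each edge meeting $U$ to an endpoint in $U$. A resource receives at most $2HE$ of them, so by (9) each earns at least $0.999/(2H)$ per slot. On each $j\notin U$, the vertex users together earn at least $0.999\,d_j/2$, again by (9). All idle users park on a zero-reward resource. This proves the claim.

Every mean on vertex $j$ is at most $d_j/(2H)$, so $\mu^*\le E/H$. Since $\chi\ge E/2$, we have $V\ge E\ge H\mu^*$ and $\Phi\le5\chi/2$. An estimate $\hat V$ as in the theorem would give

$$\chi\ge2(\hat V-E)\ge\chi-0.022\,\Phi\ge0.945\,\chi ,$$

and $0.945>16/17$. ∎

**Theorem 5.** *Under the steered rule with known parameters, a randomized policy computable in polynomial time has throughput at least*

$$\Big(1-O\big((\mu^*/V)^{1/4}\big)\Big)V,$$

*with an absolute implied constant. The value $\Lambda$ for $K=3M^2$ approximates $V$ within the same factor.*

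*Proof.* Form the plans with $K=3M^2$, so that $C=1+1/M$. Put $x=\mu^*/\Lambda$. Lemmas 1 and 2 give $1/M\le x\le\mu^*/V\le1$. Set $\gamma=x^{3/4}$ and $T=\lceil x^{-1/2}\rceil$.

By Lemma 1, $r_e\le\mu_e$. Applying (1) to the matrix $(y_ec_e/C)$ gives

$$\sum_{e:\,c_e>\gamma}y_er_e\le C\mu^*/\gamma\le2x^{1/4}\Lambda.\tag{10}$$

Let each user $i$ independently draw resource $j$ with probability $y_{ij}$, and join $G_j$ if $c_{ij}\le\gamma$.

Each group works in frames. A member who is due to read at the start of a frame makes that read and nothing else. After each read it sits out the next frame with probability $1/2$. Any other member performs up to $T$ outstanding skips in the first $T$ slots.

A frame with $X$ readers lasts $\max\{T,X\}$ slots. The readers take the resource in separate slots and are named as winners. An idle user parks on any resource other than that of its group, where it never displaces a reader.

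Counted in frames, the members evolve as independent irreducible finite Markov chains, which the random pause makes aperiodic. A gap $k$ takes between $k/T$ and $3+k/T$ frames. A member's stationary probability of reading in a frame thus lies between $cT/(1+3\gamma T)$ and $cT$. Its mean reward per read is $r/c$.

Put $\Gamma=\sum_{i\in G}c_i$. In stationarity, $X$ is a sum of independent Bernoulli variables, with mean and variance at most $T\Gamma$. The mean frame length is therefore at most

$$T\max\{1,\Gamma\}+\sqrt{T\Gamma}\le T(1+T^{-1/2})\max\{1,\Gamma\}.$$

By the ergodic theorem, member $i$ earns at least

$$\frac{r_i}{(1+3\gamma T)(1+T^{-1/2})\max\{1,\Gamma\}}$$

per slot.

Given $i\in G$, the variable $\Gamma-c_i$ has mean at most $C$ and variance at most $\gamma C$, by (4). Hence

$$\mathbb E[\max\{1,\Gamma\}\mid i\in G]\le C+\gamma+\sqrt{\gamma C}.$$

By Jensen's inequality, each retained pair contributes at least $(1-O(x^{1/4}))y_er_e$. By (4) and (10), the total is at least $(1-O(x^{1/4}))\Lambda$. It is also at most $V\le\Lambda$, which proves both assertions. ∎

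## VI. Examples and Numerical Results

The gain is already visible with two-state chains. Give each user a chain on resource 1 with $\theta_0=0$, $\theta_1=1$, $p_{01}=0.01$ and $p_{10}=0.09$, and zero reward elsewhere. Then $\mu^*=0.1$, the eigenvalue gap is $\epsilon=0.1$, and $h=10$.

Put all users in one group and use the single-arm plan of [10]: read again immediately after state 1, and after a gap of $k$ following state 0. Formula (6) becomes

$$F=\frac{Mu}{k-1+M(1+u)},\qquad u=\frac{\pi_1\big(1-(1-\epsilon)^k\big)}{p_{10}} .$$

Table II evaluates this expression. The entries are rounded values of exact formulas.

**Table II. Throughput under the destructive rule**

| $M$ | $k$ | Best matching | Group schedule | Upper bound (Theorem 1) |
|---|---|---|---|---|
| 2 | 4 | 0.100 | 0.133 | 0.182 |
| 4 | 7 | 0.100 | 0.188 | 0.308 |
| 10 | 11 | 0.100 | 0.276 | 0.526 |

Now fix $\pi_1$ and let $\epsilon\to0$ and $k\to\infty$ with $k\epsilon\to0$. Then $F/\mu^*\to M/(1+(M-1)\pi_1)$. Two-state chains with rare, long bursts therefore approach the full factor $M$.

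Collisions help only when users compete. Lemmas 1 and 2 give $V\le\sum_i\max_j\mu_{ij}$, so $V=\mu^*$ if the users have distinct favorite resources. This is the case in the first numerical example of [1].

## VII. Conclusion

With rested Markovian rewards, the best matching can fall short of the optimal throughput by a factor approaching the number of users. We determined the worst-case factor in terms of the memory of the chains. We also gave an efficient policy that learns to recover nearly half of the optimum while keeping logarithmic regret against the best matching.

Several questions remain. Under the destructive rule, the best efficient approximation factor lies between $1/2$ and $0.99$, and we have not located it. The polynomial in Theorem 2 has not been optimized. Finally, GLMR is centralized and needs a success to reveal the state, and it would be useful to remove either requirement.
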